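# Block Diagonal Variational Approximations in Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational approximations fit a generalized additive model by replacing the posterior of its spline coefficients with a normal distribution. The covariance matrix of that distribution may be unstructured, or restricted to one block per smooth term. The restriction is suboptimal, yet it made little difference in the simulations of Hui et al. (2019), whose covariates were strongly dependent.

We determine what the restriction costs. For normal, Poisson and Bernoulli responses, the loss in variational log-likelihood has the order of a Pearson-type statistic of the pairwise scatterplots of the covariates, binned at the resolution of the smooths. The bound is two-sided, holds in finite samples and allows singular designs. In the absence of concurvity it leads to three criteria. At resolutions below $n^{1/2}$, the loss stays bounded exactly when the pairwise densities are square integrable. Pointwise intervals are asymptotically unaffected, on average over the design, whenever the conditional distributions of the covariates have no atoms. For normal responses, the estimated smoothing parameters are consistent exactly when the correlation dimension of the covariate pairs exceeds 1, and asymptotically unaffected exactly when it exceeds $3/2$. Standard errors for the parametric component can be wrong even for smooth designs.

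## 1 Introduction

Generalized additive models (GAMs) write the linear predictor as a sum of smooth functions of single covariates. When each function is a penalized spline (Eilers and Marx, 1996), the penalty can be read as a normal distribution on the coefficients, which turns the GAM into a mixed model. Hui, You, Shang and Müller (2019) fit this model by a variational approximation (VA). They replace the posterior of the coefficients by $\mathcal N(a,A)$ and maximize a closed-form lower bound on the marginal log-likelihood. The same fit supplies intervals, smoothing parameters and an information matrix.

The method leaves a choice about $A$. With independent clusters, nothing is lost by taking it block diagonal (Ormerod and Wand, 2012). In a GAM every observation informs every term, and Hui et al. point out that one block per term is then suboptimal. They tried it nonetheless and saw almost no change, although two pairs of their covariates had correlations of about 0.92 and 0.99. This prompts our question: for which designs, and for which purposes, may the smooth terms be treated as independent a posteriori?

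The literature on factorized approximations mostly advises caution.

- Margossian and Saul (2023) bound the entropy lost by a factorized normal approximation in terms of the dimension and the condition number. Lacker et al. (2024) bound the mean field error by the squared mixed derivatives of the log-density.
- Goplerud et al. (2025) give the closest analysis for mixed models. With the variance components held fixed, they study the worst variance ratio over all linear functionals and relate it to an eigenvalue of the design.
- Turner and Sahani (2011) show that factorization biases parameter estimates. Harvey et al. (2026) prove that, in linear regression, a diagonal covariance lowers the updated signal-to-noise ratio.
- Adam et al. (2018) retain the coupling between terms when fitting additive Gaussian processes.

None of these works gives the size of the loss in a GAM, or says when it is negligible relative to sampling error.

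Other work points the opposite way. For regular designs, one additive component can be estimated as well as if the others were known (Horowitz et al., 2006). Square integrable pairwise densities are a classical condition for compactness of conditional expectation operators (Breiman and Friedman, 1985). The log-determinant that appears below is a weighted version of the kernel generalized variance of Bach and Jordan (2002). Fukumizu et al. (2008) proved that the associated squared Hilbert–Schmidt norm converges to the mean square contingency when the latter is finite. Our Theorem 2(b) builds on these ideas. Our other results rest on a bound that needs no joint density and describes what happens when the contingency is infinite.

We make four contributions: 1) a two-sided, finite-sample expression for the loss caused by block diagonality; 2) its limit, with a necessary and sufficient condition for finiteness; 3) a necessary and sufficient condition for pointwise intervals to be unaffected; 4) the exact order of the shift in the estimated smoothing parameters, with thresholds at correlation dimensions 1 and $3/2$. Proofs are in the Supplementary Material.

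## 2 Generalized Additive Models

For $i=1,\dots,n$, the response $y_i$ is normal with known variance $\phi$, Poisson or Bernoulli, with canonical link and linear predictor $x_i^\top\kappa+\sum_{j=1}^q s_j(u_{ij})$. Here $x_i$ includes an intercept, $u_{ij}\in[0,1]$, and $q\ge2$ is fixed.

Let $\mathcal V$ be the space of cubic splines on $[0,1]$ with $K$ equal knot intervals, spanned by $K+3$ equally spaced B-splines. If $f\in\mathcal V$ has coefficients $\beta$, write $\beta^{[e]}$ for their $e$th differences and set

$$J(f)=K^{2r-1}|\beta^{[r]}|^2+\varepsilon K|\beta^{[1]}|^2,\qquad r\in\{1,2,3\},\quad \varepsilon\in[0,1].$$

The usual P-spline penalty has $\varepsilon=0$, and the power of $K$ only rescales the smoothing parameter.

The $j$th smooth is a spline $f_j(s)=z_j(s)^\top\beta_j$, centered to have sample mean zero, with penalty $\lambda_jJ(f_j)=\lambda_j\beta_j^\top S_j\beta_j$. The matrix $S_j$ is nonsingular if $r=1$ or $\varepsilon>0$, which only Theorem 4 requires. Put $z_{ij}=z_j(u_{ij})$, and let $Z_j$ have rows $z_{ij}^\top$. Let $Z=(Z_1,\dots,Z_q)$ have rows $z_i^\top$, let $X$ have rows $x_i^\top$, and let $S_\lambda=\operatorname{diag}(\lambda_jS_j)$.

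The *resolution* of the $j$th smooth is

$$N_j=\max\big[1,\ \lfloor\min\{K,(n/\lambda_j)^{1/(2r)}\}\rfloor\big].$$

When it is large, it has the order of the effective degrees of freedom.

Divide the unit square into an $M\times M'$ grid of equal cells. Let $\hat\omega_{jk}(M,M')$ be the sum of the squared proportions of the points $(u_{ij},u_{ik})$ in the cells. Define

$$\chi_{jk}=N_jN_k\,\hat\omega_{jk}(N_j,N_k)\ge1,\qquad \chi=\sum_{j<k}\chi_{jk}.$$

Thus $n(\chi_{jk}-1)$ is Pearson's statistic for uniformity of the binned scatterplot.

We write $\asymp$ for equality up to positive constant factors, $\preceq$ for the positive semidefinite order, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. "With high probability" means with probability tending to one.

## 3 Block Diagonal Variational Approximations for GAMs

Let $\eta_i=x_i^\top\kappa+z_i^\top a$ and $v_i=z_i^\top Az_i$. Up to terms free of $(\kappa,a,A)$, the variational log-likelihoods of Hui et al. are

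$$\sum_{i=1}^n l_i(\eta_i,v_i)-\tfrac12a^\top S_\lambda a-\tfrac12\operatorname{tr}(S_\lambda A)+\tfrac12\ln\det A. \tag{1}$$

For normal responses, $l_i=-\{(y_i-\eta_i)^2+v_i\}/(2\phi)$. Otherwise $l_i=y_i\eta_i-b(\eta_i+v_i/2)$, with $b(t)=e^t$ for Poisson and $b(t)=\ln(1+e^t)$ for Bernoulli responses.

Let $\underline\ell^U(\lambda)$ and $\underline\ell^B(\lambda)$ be the maximized variational log-likelihoods with unstructured and block diagonal $A$. Our object of study is the loss

$$\Delta(\lambda)=\underline\ell^U(\lambda)-\underline\ell^B(\lambda)\ge0.$$

Each fit has weights $w_i=-2\,\partial l_i/\partial v_i$, equal to $1/\phi$ or $b'(\eta_i+v_i/2)$. With $W=\operatorname{diag}(w_i)$, put $Q(w)=Z^\top WZ+S_\lambda$. Let $D(w)=\operatorname{diag}(D_j)$ be its block diagonal part. The score equations give $A^U=Q(w^U)^{-1}$ and $A^B=D(w^B)^{-1}$.

For Bernoulli responses the weights approximate the mean $\mu_i$ and not $\mu_i(1-\mu_i)$. Our results therefore compare the two variational fits with each other. For normal responses the unstructured fit is exact.

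Define $\delta(w)=\tfrac12\ln\det D(w)-\tfrac12\ln\det Q(w)$.

**Lemma 1.** *If both fits exist, then $\delta(w^U)\le\Delta\le\delta(w^B)$.*

A block diagonal fit thus bounds its own loss. The argument is a form of the duality used by Khan et al. (2013).

To evaluate $\delta$, set $\|f\|_j^2=\int_0^1f^2+\lambda_jJ(f)/n$. We say that **Condition (D)** holds with constant $\gamma\in(0,1]$ if:

1. $\gamma\le w_i\le1/\gamma$ for all $i$;
2. $\gamma\, n^{-1}\sum_i f(u_{ij})^2\le\|f\|_j^2$ for all $f\in\mathcal V$ and all $j$;
3. $n^{-1}\sum_i\{\sum_jf_j(u_{ij})\}^2+\sum_j\lambda_jJ(f_j)/n\ge\gamma\sum_j\|f_j\|_j^2$ for all centered splines $f_1,\dots,f_q$.

The last part rules out concurvity in the sense of Buja et al. (1989). Increasing any $\lambda_j$ preserves (D).

**Theorem 1.** *Under (D), $1+\delta(w)\asymp\chi$, with constants depending only on $\gamma$ and $q$. If both fits exist and satisfy (D), then*

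$$1+\Delta\asymp\sum_{j<k}N_jN_k\,\hat\omega_{jk}(N_j,N_k).$$

No sampling model is assumed, and the number of knots is arbitrary. If each scatterplot fills a fixed fraction of its grid evenly, the loss is bounded however many coefficients there are. If a fixed fraction of the points lies along the diagonal, the loss grows in proportion to the resolution.

## 4 Inference

Hui et al. build the pointwise interval for the $j$th smooth from its estimate $z_{ij}^\top a_j$ and the variance $z_{ij}^\top A_jz_{ij}$, where $A_j$ is the $j$th diagonal block of $A$. The effect of block diagonality can be expressed through the smoother matrices $H_j=W^{1/2}Z_jD_j^{-1}Z_j^\top W^{1/2}$.

**Lemma 2.** *Under (D), with the weights held fixed, $(Q^{-1})_{jj}\succeq D_j^{-1}$ and*

$$\sum_i w_i z_{ij}^\top\{(Q^{-1})_{jj}-D_j^{-1}\}z_{ij}\asymp\sum_{k\ne j}\operatorname{tr}(H_j^2H_k), \tag{2}$$

$$-\lambda_j\frac{\partial\delta}{\partial\lambda_j}\asymp\sum_{k\ne j}\operatorname{tr}\{(H_j-H_j^2)H_k\}. \tag{3}$$

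At common weights the block diagonal intervals are therefore never wider. The missing variance is at most of order $\chi$, and it is spread over about $N_j$ degrees of freedom. The intervals can thus be accurate even when the loss is large.

### 4.1 Parametric Component

Hui et al. obtain standard errors by inserting the variational distribution into the formula of Louis (1982). For normal responses, the $\kappa$ block of the resulting matrix is

$$I_\kappa=\phi^{-1}X^\top X-\phi^{-2}X^\top ZAZ^\top X.$$

Under block diagonality this equals $\phi^{-1}X^\top(I-\sum_jH_j)X$. Variation in $x$ that several smooths can explain is subtracted several times. Proposition 1 shows that this error persists in large samples.

### 4.2 Choosing the Smoothing Parameters

For normal responses, $\underline\ell^U$ is the exact marginal log-likelihood $\ell$, and $\underline\ell^B=\ell-\delta$. By (3), block diagonality acts as a penalty that favors larger smoothing parameters. We will see that the information about $\ln\lambda_j$ has order $N_j$, so the penalty is negligible when its gradient is $o(N_j^{1/2})$.

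## 5 Asymptotic Theory

Let $\lambda$ range over $\Lambda_n=[\underline\lambda,\overline\lambda]^q$ with $\underline\lambda>0$. Let $\underline N$ and $\overline N$ be the smallest and largest resolutions on this set. We use the following conditions.

- **(C1)** The $(x_i,u_i)$ are independent and identically distributed, and $x_i$ is bounded. Each $u_{ij}$ has a density on $[0,1]$ bounded away from zero and infinity.
- **(C2)** For some $c>0$, $E\{x^\top\kappa+\sum_jf_j(u_j)\}^2\ge c\{|\kappa|^2+\sum_jEf_j(u_j)^2\}$ for all $\kappa$ and all square integrable $f_j$ with mean zero.
- **(C3)** $K\le n$, $\underline N\to\infty$ and $\overline N\ln n=o(n)$.
- **(C4)** Poisson and Bernoulli responses are drawn independently from a fixed GAM with $s_j\in C^r[0,1]$. For these responses, $\overline N^2=o(n)$ and $\overline N\,\overline\lambda=o(n)$.

No joint density is required. The rate conditions follow from those of Hui et al., namely $K=o(n^{1/4})$ and $\lambda_j=o(n^{1/2})$, provided $K\to\infty$. Let $w^0=1/\phi$ for normal responses, and $w^0=E(y\mid x,u)$ otherwise.

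**Lemma 3.** *Under (C1)–(C4), there is a constant $\gamma$ such that, with high probability, both fits exist and satisfy (D) for all $\lambda\in\Lambda_n$. Uniformly in $\lambda$, both sets of weights satisfy*

$$\max_i|w_i-w_i^0|=o_p(1),\qquad \overline N n^{-1}\sum_i(w_i-w_i^0)^2=o_p(1).$$

*The two estimates of each smooth differ by $o_p(1)$ variational standard deviations, uniformly over $[0,1]$ and $\Lambda_n$.*

Let $\omega_{jk}$ be the population version of $\hat\omega_{jk}$. It is the probability that two independent copies of $(u_j,u_k)$ fall in the same cell.

Let $\mathcal H$ be the space of tuples $f=(f_1,\dots,f_q)$ of mean-zero functions, with squared norm $\sum_jE\{w^0f_j(u_j)^2\}$. Define the self-adjoint operator $\Gamma$ on $\mathcal H$ by

$$\langle f,(I+\Gamma)f\rangle=E\Big[w^0\Big\{\sum_jf_j(u_j)\Big\}^2\Big].$$

**Theorem 2.** *Assume (C1)–(C4).*

*(a) For any non-random sequence $\lambda\in\Lambda_n$, with high probability*

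$$1+\Delta\asymp\sum_{j<k}N_jN_k\{\omega_{jk}(N_j,N_k)+n^{-1}\}.$$

*(b) Suppose $\overline N^2=o(n)$. If every pair $(u_j,u_k)$ has a square integrable density, then $\Gamma$ is Hilbert–Schmidt, with eigenvalues $e_m$ say, and*

$$\sup_{\Lambda_n}|\Delta-\Delta_\infty|=o_p(1),\qquad \Delta_\infty=\tfrac12\sum_m\{e_m-\ln(1+e_m)\}<\infty.$$

*Otherwise $\inf_{\Lambda_n}\Delta\to\infty$ in probability.*

The limit is minus half the logarithm of the regularized Fredholm determinant of $I+\Gamma$. It does not depend on the knots, the penalty or $\lambda$. When it is finite, a maximizer of $\underline\ell^B$ over $\Lambda_n$ therefore maximizes $\underline\ell^U$ to within $o_p(1)$, for all three response types. The constant does not in general cancel when models with different terms are compared.

By Lemma 3, the two sets of pointwise intervals have asymptotically the same centers. We compare their widths through

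$$\mathcal R_j=\frac1n\sum_{i=1}^n\left|\frac{z_{ij}^\top A_j^Uz_{ij}}{z_{ij}^\top A_j^Bz_{ij}}-1\right|.$$

**Theorem 3.** *Assume (C1)–(C4). For any non-random sequence $\lambda\in\Lambda_n$, we have $\mathcal R_j=o_p(1)$ if and only if $N_k\,\omega_{jk}(N_j,N_k)\to0$ for every $k\ne j$. If, for every $k\ne j$, the conditional distribution of $u_j$ given $u_k$ almost surely has no atoms, then $\sup_{\Lambda_n}\mathcal R_j=o_p(1)$.*

The last statement covers data-driven smoothing parameters in $\Lambda_n$, and every design with pairwise densities. It contrasts with the worst-case variance ratio. For two smooths and normal responses, that ratio is governed by the maximal correlation of the covariates and need not approach one.

To study the smoothing parameters, we say that the design has *pairwise correlation dimension* $\alpha$ (cf. Grassberger and Procaccia, 1983) if

$$\sum_{j<k}\omega_{jk}(M,M)\asymp M^{-\alpha}\qquad (M\to\infty).$$

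Under (C1), necessarily $1\le\alpha\le2$.

Take normal responses generated by the mixed model, with independent $\beta_j\sim\mathcal N\{0,(\lambda_j^0S_j)^{-1}\}$ and with $\kappa$ and $\phi$ known. Suppose that the $\lambda_j^0$, which may depend on $n$, are all of the same order. Put $N=(n/\lambda_1^0)^{1/(2r)}$. Let $\hat\lambda^U$ and $\hat\lambda^B$ maximize the two variational likelihoods over $\prod_j[\lambda_j^0/2,\,2\lambda_j^0]$.

**Theorem 4.** *In this setting, assume (C1), (C2), $N\le K\le n$, $N\to\infty$ and $N\ln n=o(n)$. Let the design have pairwise correlation dimension $\alpha$, and put $m_n=N^{2-\alpha}+N^2/n$.*

*(a) The Fisher information $\mathcal I$ for $\ln\lambda$ has all eigenvalues of order $N$ with high probability, and $\mathcal I^{1/2}(\ln\hat\lambda^U-\ln\lambda^0)\xrightarrow{d}\mathcal N(0,I)$.*

*(b) If $\alpha>1$, then $|\ln\hat\lambda^B-\ln\hat\lambda^U|\le Cm_n/N$ with high probability. If also $m_n\to\infty$, then with high probability*

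$$\sum_j\ln(\hat\lambda_j^B/\hat\lambda_j^U)\asymp m_n/N.$$

*(c) If $\alpha=1$, then $|\ln\hat\lambda^B-\ln\lambda^0|\ge c>0$ with high probability.*

*Consequently $\hat\lambda^B$ is consistent if and only if $\alpha>1$. Moreover, $N^{1/2}(\ln\hat\lambda^B-\ln\hat\lambda^U)=o_p(1)$ if and only if $\alpha>3/2$ and $N=o(n^{2/3})$.*

For fixed $\lambda^0$ we have $N=O(n^{1/2})$, so only the dimension matters. When $3/2<\alpha<2$, the Kullback–Leibler divergence of the block diagonal approximation from the posterior grows polynomially in $N$. Its estimate of the smoothing parameters is nevertheless asymptotically equivalent to maximum likelihood.

No such protection extends to the parametric component.

**Proposition 1.** *Assume normal responses and (C1)–(C3). Fix a vector $t$ and put $\xi=t^\top x$. In probability,*

$$\frac{\phi}{n}t^\top I_\kappa^Ut\to\min_{f\in\mathcal H}E\Big\{\xi-\sum_jf_j(u_j)\Big\}^2,\qquad \frac{\phi}{n}t^\top I_\kappa^Bt\to E\xi^2-\sum_j\operatorname{Var}\{E(\xi\mid u_j)\}.$$

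The limits agree when $x$ is independent of $u$, as the treatment indicator is in the simulations of Hui et al. In general they differ, and the second can be negative.

## 6 Examples

We take normal responses and uniform marginal distributions, for which the quantities above can be calculated directly.

### 6.1 Gaussian Copulas

Let the covariates have a Gaussian copula with nonsingular correlation matrix $\Sigma$. In the Hermite basis, $I+\Gamma$ is the direct sum of the entrywise powers $\Sigma^{\circ m}$, $m\ge1$. Hence

$$\Delta_\infty=-\tfrac12\sum_{m\ge1}\ln\det\Sigma^{\circ m}.$$

### 6.2 One Covariate as a Perturbation of Another

Let $u_2=u_1+e \pmod 1$, with $e$ independent of $u_1$, and put $\varphi(m)=E\exp(2\pi\mathrm i me)$. For an intercept-only parametric part, (C2) holds if $\sup_{m\ne0}|\varphi(m)|<1$. The Fourier basis gives

$$\Delta_\infty=-\sum_{m\ge1}\ln\{1-|\varphi(m)|^2\}.$$

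Taking $e$ uniform on $[0,0.3]$ or $[0,0.1]$ gives wrapped analogues of the two covariate pairs simulated by Hui et al. The series sum to about 1.8 and 9.2.

Now add the parametric covariate $\cos(2\pi u_1)$ plus bounded independent noise with mean zero and variance $\sigma^2>0$. The two limits in Proposition 1 are $\sigma^2$ and $\sigma^2-|\varphi(1)|^2/2$. The block diagonal information is therefore negative when the noise is small.

All the regimes occur within this family. If $e\sim\operatorname{Beta}(\nu,1)$ with $\nu\le1$, the cells $l$ steps above the diagonal (modulo $M$) have probability of order $M^{-1-\nu}(l+1)^{\nu-1}$. Thus $\alpha=1+2\nu$ for $\nu<1/2$, and $\alpha=2$ for $\nu>1/2$. If instead $e=0$ with a probability in $(0,1)$ and is otherwise uniform, then $\alpha=1$. In the setting of Theorem 4, with $N=o(n^{1/2})$, we obtain the following.

| Perturbation | Loss $\Delta$ | Estimate $\hat\lambda^B$ | Pointwise intervals |
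|---|---|---|---|
| $1/2<\nu\le1$ | converges | equivalent to $\hat\lambda^U$ | unaffected |
| $1/4<\nu<1/2$ | order $N^{1-2\nu}$ | equivalent to $\hat\lambda^U$ | unaffected |
| $0<\nu\le1/4$ | order $N^{1-2\nu}$ | consistent, not equivalent | unaffected |
| atom at zero | order $N$ | inconsistent | too narrow |

## 7 Discussion

In the absence of concurvity, the order of the loss from block diagonality is set by the fine structure of the pairwise distributions of the covariates. Strong dependence with a square integrable density changes the variational likelihood only by a constant. This offers an explanation for the finding of Hui et al. The statistic $\chi$ can be computed from the scatterplots and the resolutions alone. Standard errors for $\kappa$ should still be based on the full matrix $Q$, which needs to be inverted only once.

The results have limits. The number of terms is fixed, and the marginal densities are bounded below, so the exact design of Hui et al. is represented here only by its wrapped analogue. Theorem 3 compares intervals at a common $\lambda$ and on average over the design points, and says nothing about simultaneous bands. Theorem 4 concerns normal responses, known $\kappa$ and $\phi$, and maximization within a fixed factor of the truth. We have not proved a counterpart of the threshold $3/2$ for Poisson responses.

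## Supplementary Material

Write $P_n$ for the sample mean and $\rho_j=\lambda_j/n$. The positive constants $c$ and $C$ may change from line to line. We often use the fact that $\operatorname{tr}(AB)$ is increasing in each of two positive semidefinite matrices.

### S.1 Proof of Lemma 1

Each $l_i$ is concave, and $(\eta_i,v_i)$ is linear in $(\kappa,a,A)$. Choose one of the two fits, with weights $w$, and replace each $l_i$ by its tangent plane at that fit. The result has the form

$$G(\kappa,a)-\tfrac12\operatorname{tr}\{Q(w)A\}+\tfrac12\ln\det A.$$

It dominates (1) and agrees with it at the chosen fit. The concave function $G$ is stationary there, so it attains its maximum $G^*$.

Let $d=\dim(a)$. The maxima of the displayed function over unstructured and block diagonal $A$ are

$$G^*-d/2-\tfrac12\ln\det Q(w)\qquad\text{and}\qquad G^*-d/2-\tfrac12\ln\det D(w).$$

They bound the corresponding maxima of (1) from above, with equality for the chosen fit. Subtracting gives $\Delta\ge\delta(w^U)$ for one choice and $\Delta\le\delta(w^B)$ for the other. ∎

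### S.2 Proof of Theorem 1

For $f\in\mathcal V$ we have the standard inequalities $\|f'\|_2\le CK\|f\|_2$ and $\|f^{(e)}\|_2^2\le K^{2e-1}|\beta^{[e]}|^2$ for $0\le e\le3$ (de Boor, 2001). We also have the interpolation inequality $\|f'\|_2\le C(N\|f\|_2+N^{1-r}\|f^{(r)}\|_2)$ for $N\ge1$.

Either $N_j=K$ or $N_j^{-2r}\le4^r\rho_j$. In both cases, using $\sup f^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$,

$$\|f'\|_2\le CN_j\|f\|_j,\qquad \sup f^2\le CN_j\|f\|_j^2. \tag{S1}$$

*Step 1: reduction to traces.* Put $Y_j=W^{1/2}Z_jD_j^{-1/2}$, so that $H_j=Y_jY_j^\top$. The matrix $R=D^{-1/2}QD^{-1/2}-I$ has zero diagonal blocks and off-diagonal blocks $Y_j^\top Y_k$. By (D) and the Cauchy–Schwarz inequality, $cI\preceq I+R\preceq qI$. Since $\operatorname{tr}R=0$,

$$\delta=\Phi(R):=\tfrac12\operatorname{tr}\{R-\ln(I+R)\}\asymp\|R\|_F^2=2\sum_{j<k}t_{jk},\qquad t_{jk}=\operatorname{tr}(H_jH_k). \tag{S2}$$

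By Lemma 1, it remains to prove

$$1+t_{jk}\asymp\chi_{jk}. \tag{S3}$$

The function $\mathcal K_j(s,t)=nz_j(s)^\top D_j^{-1}z_j(t)$ is the reproducing kernel of the centered splines under the squared norm $P_nwf^2+\rho_jJ(f)$. By (D), this norm is equivalent to $\|f\|_j$. We have $t_{jk}=[\mathcal K_j,\mathcal K_k]$, where

$$[\mathcal K,\mathcal K']=n^{-2}\sum_{i,i'}w_iw_{i'}\mathcal K(u_{ij},u_{i'j})\mathcal K'(u_{ik},u_{i'k}).$$

This form is increasing in each positive semidefinite kernel.

*Step 2: upper bound.* The kernel $(N/2)e^{-N|s-t|}$ reproduces the Sobolev space $H^1[0,1]$ with squared norm

$$\|f\|_2^2+N^{-2}\|f'\|_2^2+N^{-1}\{f(0)^2+f(1)^2\}.$$

If one reproducing kernel space embeds in another with norm at most $C$, its kernel is dominated by $C^2$ times the other kernel (Aronszajn, 1950). Hence (S1) gives $\mathcal K_j\preceq CN_je^{-N_j|s-t|}$.

Index the cells of the $N_j\times N_k$ grid by $m\in\mathbb Z^2$, with sample proportions $\hat p_m$. Then

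$$t_{jk}\le CN_jN_k\sum_{m,m'}\hat p_m\hat p_{m'}e^{-|m-m'|_1}\le C\chi_{jk},$$

because $\sum_m\hat p_m\hat p_{m+h}\le\sum_m\hat p_m^2$ for each shift $h$.

*Step 3: lower bound.* Write $N=N_j$. Fix a smooth $\psi\ge0$ that equals one on $[-3,2]$ and vanishes outside $[-4,3]$. Let $\bar s_l=(l-2)/K$ be the center of the $l$th B-spline. For $m=1,\dots,N$, let $g_m$ be the spline with coefficients $\psi(N\bar s_l-m)$. Since $N\le K$, we have $g_m\ge0$ everywhere and $g_m=1$ on $[(m-1)/N,m/N]$.

Let $g=\sum_m\theta_mg_m$ have coefficients $\beta$. Each entry of $\beta^{[e]}$ is at most $C(N/K)^e$ times a sum of boundedly many $|\theta_m|$. Each $\theta_m$ occurs in $O(K/N)$ entries. Thus $|\beta^{[e]}|^2\le C(N/K)^{2e-1}|\theta|^2$, which gives

$$\|g\|_2^2\le C|\theta|^2/N,\qquad J(g)\le CN^{2r-1}|\theta|^2.$$

If $\rho_j\le1$, then $\rho_jN^{2r}\le1$. If $\rho_j>1$, then $N=1$ and $g$ is constant. In both cases $\|g\|_j^2\le C|\theta|^2/N$.

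Put $\tilde g_m=g_m-P_ng_m$. By (D), the map $\theta\mapsto\sum_m\theta_m\tilde g_m$ into the space reproduced by $\mathcal K_j$ has squared norm at most $C/N$. Therefore $N\sum_m\tilde g_m\otimes\tilde g_m\preceq C\mathcal K_j$. Likewise $(P_ng)^2\le C|\theta|^2/N$ gives $N\sum_m(P_ng_m)^2\le C$. It follows that

$$N_j\sum_mg_m\otimes g_m\preceq C(\mathcal K_j+1). \tag{S4}$$

Construct $g'_{m'}$ in the same way for covariate $k$. Then

$$\gamma^2\chi_{jk}\le N_jN_k\sum_{m,m'}\{P_nw\,g_m(u_j)g'_{m'}(u_k)\}^2\le C[\mathcal K_j+1,\mathcal K_k+1]\le C(t_{jk}+1).$$

The last step uses $[\mathcal K_j,1]\le P_nw$, which holds because $H_j\preceq I$, and the same bound for $k$. This proves (S3). ∎

We record three further facts.

First, (S1) and (S4) show that, once $N_j$ exceeds a constant,

$$\mathcal K_j(s,s)\asymp N_j\ \text{ uniformly in } s,\qquad \operatorname{tr}H_j\asymp N_j. \tag{S5}$$

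Second, let $H_j^{[L]}$ be the smoother with $\lambda_j$ replaced by $L\lambda_j$ and the same weights. These matrices share their eigenvectors, and have eigenvalues $x/(L+x)$ with $x\in[0,\infty]$. Checking eigenvalues gives, for $L\ge1$,

$$L^{-1}H_j\preceq H_j^{[L]}\preceq H_j,\qquad H_j-H_j^{[L]}\preceq L(H_j-H_j^2), \tag{S6}$$

$$H_j\preceq(L+1)H_j^2+2L^{-1}H_j^{[1/L]}. \tag{S7}$$

For (S7), treat $x>1/L$ and $x\le1/L$ separately.

Third, let $M\le M'$. An interval of length $1/M'$ meets at most two intervals of the coarser partition, and a coarse interval meets at most $3M'/M$ fine ones. The Cauchy–Schwarz inequality on the common refinement gives, for $\omega_{jk}$ or $\hat\omega_{jk}$ and in either argument,

$$\tfrac12\,\omega(M',\cdot)\le\omega(M,\cdot)\le3(M'/M)\,\omega(M',\cdot). \tag{S8}$$

### S.3 Proof of Lemma 2

Put $F_j=D_j^{1/2}(Q^{-1})_{jj}D_j^{1/2}-I$. Since $(I+R)^{-1}=I-R+R(I+R)^{-1}R$ and $R_{jj}=0$, we have $F_j=\{R(I+R)^{-1}R\}_{jj}$. Hence $F_j$ lies between two positive multiples of

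$$(R^2)_{jj}=\sum_{k\ne j}Y_j^\top H_kY_j.$$

The left side of (2) equals $\operatorname{tr}(Y_j^\top Y_jF_j)$. Differentiating the log-determinants shows that the left side of (3) equals $\tfrac12\operatorname{tr}\{(I-Y_j^\top Y_j)F_j\}$. Both $Y_j^\top Y_j$ and $I-Y_j^\top Y_j$ are positive semidefinite, so the claims follow. ∎

### S.4 Proof of Lemma 3

*The design.* Let $\mathcal F$ consist of the functions $g=x^\top\kappa+\sum_jf_j(u_j)$ with $f_j\in\mathcal V$ and $Ef_j=0$. Set $\|g\|_\lambda^2=Eg^2+\sum_j\rho_jJ(f_j)$. By (C1), (C2) and (S1),

$$\|g\|_\lambda^2\asymp|\kappa|^2+\sum_j\|f_j\|_j^2,\qquad \sup g^2\le C\overline N\|g\|_\lambda^2.$$

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). If $\zeta_i\in\mathbb R^m$ are independent copies of $\zeta$, with $|\zeta|^2\le B$, $B\ge1$ and $E\zeta\zeta^\top\preceq I$, then for $0<t\le1$,

$$\Pr(\|P_n\zeta\zeta^\top-E\zeta\zeta^\top\|>t)\le2m\exp(-cnt^2/B).$$

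Apply this to an orthonormal basis of $\mathcal F$ at $\underline\lambda/L$, for any fixed $L\ge1$. The norms increase with $\lambda$, so (C3) gives

$$|P_ng^2-Eg^2|\le o_p(1)\|g\|_\lambda^2\quad\text{uniformly over } g\in\mathcal F \text{ and } \lambda_j\ge\underline\lambda/L. \tag{S9}$$

Constants belong to $\mathcal F$. By polarization, changing from population to sample centering shifts $f_j$ by $o_p(1)\|f_j\|_j$.

Parts 2 and 3 of (D) follow. They hold with high probability for all $\lambda_j\ge\underline\lambda/L$, with $\gamma$ independent of $L$. For normal responses this completes the proof, since both fits have weights $1/\phi$ and the same $(\kappa,a)$.

*Poisson and Bernoulli responses.* Fix either covariance structure, and write $g\in\mathcal F$ for the predictor $\eta$. Since $b(g+v/2)\ge b(g)+b'(g)v/2$, the function (1) has a unique maximizer in $A$ for each $g$. Its weights are at least $b'(g)$. If $g$ is bounded by a constant, (D) with unit weights and (S1) then give $\max_iv_i\le C\overline N/n$.

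The profile of (1) over $A$ is concave in $g$. Let $h\in\mathcal F$ have spline components $h_j$. The derivative of the profile in the direction $h$, divided by $n$, is

$$P_n\{y-b'(g+v/2)\}h-\sum_j\rho_jJ(f_j,h_j), \tag{S10}$$

where $J(\cdot,\cdot)$ is the bilinear form of $J$.

Extend each $s_j$ to a $C^r$ function on $[-1,2]$, and take the spline with coefficients $s_j(\bar s_l)$. This yields $g^*\in\mathcal F$ with bounded penalties $J$ and with uniform distance $O(1/K)$ from the true predictor. A second moment calculation in an orthonormal basis at $\underline\lambda$ gives

$$|P_n(y-w^0)h|\le O_p\{(\overline N/n)^{1/2}\}\|h\|_\lambda,$$

uniformly in $h$ and $\lambda$.

Put $\epsilon_0=(\overline N/n)^{1/2}+(\overline\lambda/n)^{1/2}+1/K$. By (C4) and $\overline N\le K$, we can choose $\epsilon$ with $\epsilon/\epsilon_0\to\infty$ and $\overline N\epsilon^2\to0$. If $\|h\|_\lambda=\epsilon$, then $\sup|h|\to0$.

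The function $b''$ is bounded above and below on compact sets. Using (S9), the derivative (S10) at $g=g^*+h$ is therefore at most $O_p(\epsilon_0)\epsilon-c\epsilon^2$. With high probability this is negative for all such $h$ and all $\lambda\in\Lambda_n$. By concavity, the maximizer exists and lies within $\epsilon$ of $g^*$. Hence

$$\max_i|w_i-w_i^0|\le C\overline N^{1/2}\epsilon,\qquad P_n(w-w^0)^2\le C\epsilon^2.$$

Finally, let $h$ be the difference between the two fitted predictors. Subtracting their score equations in the direction $h$ gives $c\|h\|_\lambda^2\le C(\overline N/n)\|h\|_\lambda$. By (S1), the two estimates of the $j$th smooth differ by at most $CN_j^{1/2}\overline N/n$. By (S5), the variational standard deviation is at least $c(N_j/n)^{1/2}$. The ratio is $O(\overline N/n^{1/2})=o(1)$. ∎

### S.5 Proof of Theorem 2

(a) The statistic $\hat\omega$ is the proportion of ordered pairs of observations that share a cell. Its mean is $(1-1/n)\omega+1/n$. The variance formula for U-statistics bounds its variance by $4\omega^{3/2}/n+2\omega/n^2\le6n^{-1/2}(\omega+1/n)^2$. Thus

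$$\hat\omega=\{1+o_p(1)\}(\omega+1/n). \tag{S11}$$

Now apply Theorem 1 and Lemma 3.

(b) *Reduction to the population.* For each $j$, choose a basis of the population-centered splines that is orthonormal for $Ew^0f^2+\rho_jJ(f)$. Stack the bases into a vector $\zeta$, so that $|\zeta|^2\le C\overline N$.

The function $\delta$ is invariant under block diagonal changes of basis. In the new coordinates,

$$Q(w)/n=P_nw\tilde\zeta\tilde\zeta^\top+\Pi,\qquad \tilde\zeta=\zeta-P_n\zeta,$$

where $\Pi$ is the penalty matrix. Its population version is $I+R^0=Ew^0\zeta\zeta^\top+\Pi$, and $R^0$ has zero diagonal blocks. For either fit, the difference between the two matrices has three parts.

1. The sampling error $P_nw^0\zeta\zeta^\top-Ew^0\zeta\zeta^\top$ has expected squared Frobenius norm $O(\overline N^2/n)$ at $\underline\lambda$. At larger $\lambda$, the vector $\zeta$ is the image of its value at $\underline\lambda$ under a contraction, so the bound is uniform.
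2. If $\|G\|_F=1$, then $P_n(\zeta^\top G\zeta)^2\le C\overline N\|P_n\zeta\zeta^\top\|=O_p(\overline N)$ by (S9). By duality and Lemma 3,
$$\|P_n(w-w^0)\zeta\zeta^\top\|_F^2\le O_p(\overline N)\,P_n(w-w^0)^2=o_p(1).$$
3. Centering contributes $o_p(1)$, since $|P_n\zeta|=o_p(1)$ and $|P_nw\zeta|=O_p(1)$.

Normalizing by the diagonal blocks therefore gives $\|R-R^0\|_F=o_p(1+\|R^0\|_F)$, uniformly in $\lambda$.

On the convex set $cI\preceq I+R\preceq qI$, the gradient of $\Phi$ is $\tfrac12R(I+R)^{-1}$. Hence $\Phi$ is Lipschitz on Frobenius-bounded subsets, with a dimension-free constant, and $\Phi(R)\asymp\|R\|_F^2$. By Lemma 1, it suffices to study $R^0$ along an arbitrary sequence $\lambda\in\Lambda_n$.

*The population limit.* Let $B$ map a coordinate vector to the corresponding element of $\mathcal H$. Then $B$ is a contraction and $R^0=B^*\Gamma B$. With $T=BB^*$, the polar decomposition of $B$ shows that $R^0$ and $T^{1/2}\Gamma T^{1/2}$ have the same nonzero eigenvalues. Moreover,

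$$\langle h,(I-T)h\rangle=\min_f\Big\{\|h-f\|_{\mathcal H}^2+\sum_j\rho_jJ(f_j)\Big\},$$

where the minimum is over population-centered splines.

Since $\underline N\to\infty$, we have $K\to\infty$ and $\rho_j\to0$. The spline approximation used in S.4 shows that the minimum tends to zero for smooth $h$. By density, $T\to I$ strongly, and hence $T^{1/2}\to I$ strongly.

If $\Gamma$ is Hilbert–Schmidt, then $T^{1/2}\Gamma T^{1/2}\to\Gamma$ in Hilbert–Schmidt norm. Since (C2) gives $I+\Gamma\succeq cI$, we obtain $\Phi(R^0)\to\Delta_\infty$. Otherwise, Fatou's lemma applied to the matrix entries gives $\|R^0\|_F\to\infty$.

It remains to identify when $\Gamma$ is Hilbert–Schmidt. Adjoining the constants is a finite rank change. So this happens exactly when each form $(f,g)\mapsto E\{w^0f(u_j)g(u_k)\}$, $j\ne k$, has a square integrable kernel. The weight $w^0$ and the marginal densities are bounded above and below. Testing on indicator functions shows that this is equivalent to each pair having a square integrable density. ∎

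### S.6 Proof of Theorem 3

Define $\mathcal R_j^*$ as $\mathcal R_j$, with $A^U$ replaced by $Q(w^B)^{-1}$. Lemma 3 gives $\max_i|w_i^U/w_i^B-1|=o_p(1)$. Hence $|\mathcal R_j-\mathcal R_j^*|=o_p(1+\mathcal R_j^*)$ uniformly in $\lambda$. By (2) and (S5),

$$\mathcal R_j^*\asymp N_j^{-1}\sum_{k\ne j}\operatorname{tr}(H_j^2H_k).$$

Each trace is at most $t_{jk}\le C\chi_{jk}$.

For the reverse bound, fix $L\ge1$. The resolution at $\lambda_j/L$ is at most $2L^{1/2}N_j$. By S.4, (D) holds there with the same $\gamma$. Thus (S3) and (S8) give $\operatorname{tr}(H_j^{[1/L]}H_k)\le CL^{1/2}\chi_{jk}$, with $C$ independent of $L$. By (S7),

$$c\chi_{jk}-1\le t_{jk}\le(L+1)\operatorname{tr}(H_j^2H_k)+CL^{-1/2}\chi_{jk}.$$

Taking $L$ large yields $1+\operatorname{tr}(H_j^2H_k)\asymp\chi_{jk}$. Therefore

$$\mathcal R_j^*+N_j^{-1}\asymp\sum_{k\ne j}N_k\,\hat\omega_{jk}(N_j,N_k).$$

The first assertion follows from (S11), since $N_j\to\infty$ and $N_k=o(n)$.

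For the second assertion, (S8) gives $N_k\hat\omega_{jk}(N_j,N_k)\le6\overline N\hat\omega_{jk}(\underline N,\overline N)$ throughout $\Lambda_n$. Let $I_m$ be the $\underline N$ equal intervals. Each of the $\overline N$ intervals for $u_k$ has probability at most $C/\overline N$. Jensen's inequality then gives

$$\overline N\,\omega_{jk}(\underline N,\overline N)\le C\,E\sum_m\Pr(u_j\in I_m\mid u_k)^2\le C\,E\max_m\Pr(u_j\in I_m\mid u_k).$$

In the absence of atoms, this tends to zero by dominated convergence. Apply (S11) once more. ∎

### S.7 Proof of Theorem 4

We condition on the design. With high probability, (D) holds and (S11) applies at the finitely many resolutions used below. By (S8), $\chi\asymp m_n$ at $\lambda^0$. Write $\tau_j=\lambda_j^0/\lambda_j\in[1/2,2]$.

*Step 1: the information.* Put $\Sigma_j=Z_j(\lambda_j^0S_j)^{-1}Z_j^\top$, $V=\phi I+\sum_j\Sigma_j$ and $\Omega_j=V^{-1/2}\Sigma_jV^{-1/2}$. Then $0\preceq\Omega_j\preceq I$ and $\operatorname{tr}\Omega_j\le\operatorname{tr}H_j\le CN$. The information is $\mathcal I_{jk}=\tfrac12\operatorname{tr}(\Omega_j\Omega_k)$, so $\mathcal I\preceq CNI$.

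At $\lambda^0$, the Woodbury identity gives

$$T:=S_\lambda^{-1/2}Z^\top V^{-1}ZS_\lambda^{-1/2}=I-S_\lambda^{1/2}Q^{-1}S_\lambda^{1/2},\qquad \mathcal I_{jk}=\tfrac12\|T_{jk}\|_F^2.$$

We have $0\preceq T\preceq I$ and $\|(I+R)^{-1}-I\|_F\le C\|R\|_F$. Since $S_\lambda\preceq D$, it follows from (S2) and (S3) that

$$\mathcal I_{jk}\le Cm_n\qquad(j\ne k). \tag{S12}$$

For a lower bound, fix a small $\epsilon>0$. Write the eigenvalues of $H_j$ as $x/(1+x)$. Those with $x\le1/\epsilon$ contribute at most $C(1+1/\epsilon)N/L$ to $\operatorname{tr}H_j^{[L]}$. By (S5), that trace is at least $cNL^{-1/(2r)}$. Taking $L$ large shows that at least $c_\epsilon N$ eigenvalues have $x>1/\epsilon$.

Thus $S_\lambda^{1/2}D^{-1}S_\lambda^{1/2}$ has at least $c_\epsilon N$ orthonormal eigenvectors $e$ in block $j$ with eigenvalues $1/(1+x)\le\epsilon$. Since $Q^{-1}\preceq CD^{-1}$, each satisfies

$$|e-T^{1/2}e|^2\le e^\top(I-T)e\le C\epsilon.$$

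Given $\theta\in\mathbb R^q$, let $\Theta=\operatorname{diag}(\theta_jI)$, and choose $j$ to maximize $|\theta_j|$. If $\epsilon$ is small enough, each such $e$ satisfies $|e^\top T^{1/2}\Theta T^{1/2}e|\ge|\theta_j|/2$. Hence

$$\theta^\top\mathcal I\theta=\tfrac12\|T^{1/2}\Theta T^{1/2}\|_F^2\ge cN|\theta|^2.$$

*Step 2: the exact likelihood.* Put $\Omega(\tau)=\sum_j(\tau_j-1)\Omega_j$, so that $\tfrac12I\preceq I+\Omega\preceq2I$. With $\xi=V^{-1/2}(y-X\kappa)\sim\mathcal N(0,I)$, we have, up to a constant,

$$\ell(\tau)=-\tfrac12\xi^\top(I+\Omega)^{-1}\xi-\tfrac12\ln\det(I+\Omega).$$

Its mean $\bar\ell$ has zero gradient and Hessian $-\mathcal I$ at $\tau=\mathbf 1$. Considering the eigenvalues of $\Omega$ gives

$$\bar\ell(\mathbf 1)-\bar\ell(\tau)\ge c\|\Omega\|_F^2\ge cN|\tau-\mathbf 1|^2.$$

Every derivative of $\bar\ell$ of positive order is a sum of traces containing a factor $\Omega_j$, and so is $O(N)$. Every such derivative of $\ell-\bar\ell$ is a centered quadratic form whose matrix has Frobenius norm $O(N^{1/2})$, and so has variance $O(N)$. Sobolev embedding on the cube $[1/2,2]^q$ shows that the gradient and Hessian of $\ell-\bar\ell$ are uniformly $O_p(N^{1/2})$. In particular,

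$$\ell(\tau)-\ell(\mathbf 1)\le O_p(N^{1/2})|\tau-\mathbf 1|-cN|\tau-\mathbf 1|^2. \tag{S13}$$

Therefore $\hat\tau^U-\mathbf 1=O_p(N^{-1/2})$.

A unit linear combination of the scores at $\mathbf 1$ is a centered quadratic form. Its matrix has bounded operator norm and Frobenius norm of order $N^{1/2}$, so it is asymptotically normal after standardization. A Taylor expansion of the score proves (a).

*Step 3: the gradient of the loss.* By (3), (S3) and (S6), uniformly on the cube,

$$0\le\partial\delta/\partial\tau_j\le Cm_n. \tag{S14}$$

Let $t_{jk}^{[L]}=\operatorname{tr}(H_j^{[L]}H_k^{[L]})$. By (S6),

$$t_{jk}-t_{jk}^{[L]}\le L\operatorname{tr}\{(H_j-H_j^2)H_k\}+L\operatorname{tr}\{H_j(H_k-H_k^2)\}.$$

Suppose $m_n\to\infty$. Then (S3) gives $\sum_{j<k}t_{jk}\ge cm_n$. The resolutions at $L\lambda^0$ have order $NL^{-1/(2r)}$, so

$$\sum_{j<k}t_{jk}^{[L]}\le C\{L^{-(2-\alpha)/(2r)}N^{2-\alpha}+L^{-1/r}N^2/n\}.$$

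Here $C$ does not depend on $L$, and both bounds extend from $\tau=\mathbf 1$ to the cube by (S6). If $\alpha=2$, the first term in braces equals one and is $o(m_n)$.

In every case, a large fixed $L$ makes the second sum at most half the first. By (3), uniformly on the cube,

$$\sum_j\partial\delta/\partial\tau_j\ge cm_n. \tag{S15}$$

*Step 4: comparison.* Let $\alpha>1$, so that $m_n=o(N)$. Since $\hat\tau^B$ maximizes $\ell-\delta$, (S13) and (S14) give $\hat\tau^B\to\mathbf 1$ in probability. Both maximizers are then interior. Subtracting their score equations gives

$$\{\mathcal I+o_p(N)\}(\hat\tau^U-\hat\tau^B)=\nabla\delta(\hat\tau^B).$$

By (S12), $\mathcal I$ is diagonal up to $o(N)$. Hence

$$\ln(\hat\lambda_j^B/\hat\lambda_j^U)=\mathcal I_{jj}^{-1}\,\frac{\partial\delta}{\partial\tau_j}(\hat\tau^B)+o_p(m_n/N).$$

Part (b) follows from (S14) and (S15).

Let $\alpha=1$, so that $m_n\asymp N$. If $\hat\tau^B$ lies on the boundary of the cube, (c) is immediate. Otherwise $|\nabla\ell(\hat\tau^B)|=|\nabla\delta(\hat\tau^B)|\ge cN$ by (S15). Step 2 gives $|\nabla\ell(\tau)|\le O_p(N^{1/2})+CN|\tau-\mathbf 1|$, which proves (c).

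Finally, $m_n/N^{1/2}=N^{3/2-\alpha}+N^{3/2}/n$ tends to zero exactly when $\alpha>3/2$ and $N=o(n^{2/3})$. If it does not tend to zero, then $m_n\ge cN^{1/2}\to\infty$ along a subsequence, and the lower bounds in (b) and (c) apply there. ∎

### S.8 Proof of Proposition 1

Completing the square gives

$$\frac{\phi}{n}t^\top I_\kappa^Ut=\min_f\Big\{P_n\Big(\xi-\sum_jf_j\Big)^2+\phi\sum_j\rho_jJ(f_j)\Big\},$$

where the minimum is over sample-centered splines. Since $\xi\in\mathcal F$, (S9) allows sample means and sample centering to be replaced by their population versions, with error $o_p(1)$. The approximation argument in S.5 shows that the population minimum converges to the first stated limit.

The same argument with the single term $j$ gives

$$n^{-1}t^\top X^\top H_jXt\to\operatorname{Var}\{E(\xi\mid u_j)\}.$$

Substituting into $I_\kappa^B=\phi^{-1}X^\top(I-\sum_jH_j)X$ gives the second limit. ∎
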